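# Nested H-Score Optimality by Projection and Exchange

Claude

*Autonomous unpublished manuscript*

## Abstract

The nesting technique of Xu and Zheng (2024a) rests on one theorem. Maximizing a sum of two H-scores recovers the part of a statistical dependence aligned with a given feature subspace, together with the leading modes of the remaining part. We prove this theorem, and its refinement that orders the modes, by two replacement steps. One step projects all approximation errors at once. The other exchanges a single rank-one term for a leading mode. Earlier proofs call on the Eckart–Young–Mirsky theorem, whereas ours starts from the definitions and uses no singular value decomposition. It covers tied modes, arbitrary increasing aggregations of the scores, and general alphabets.

## 1 Introduction

Many learning problems ask for features that add to what is already known, such as side information or the output of a pretrained model. Xu and Zheng (2024a) treat these problems in function space. The dependence between two variables becomes a joint function, the known information becomes a feature subspace, and the training objective is a sum of H-scores with nested inputs. Their main theorem (Theorem 19, refined in Theorem 20) identifies all maximizers of this objective. Their algorithms for side information and for complete multimodal data are corollaries of it.

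The original proof compares a joint optimization with a sequential one. It uses two propositions on common optimal solutions, a proposition on constrained modes, and the Eckart–Young–Mirsky theorem with its equality case. The shortest later argument that we know of is due to Yuan, Tang, and Huang (2026, Appendix C). It is written for a distributed variant but carries over directly. It expands the objective into three squared norms, checks that they can be minimized together, and again cites Eckart–Young–Mirsky.

That citation carries real content. When the given subspace is $\{0\}$, the main theorem *is* the Eckart–Young theorem with its equality case. We therefore aim to simplify the whole argument, including this part. This paper contributes the following.

- We handle the low-rank part by a one-term exchange. A single induction gives both directions of the characterization, directly under a subspace constraint. It never needs the modes to be orthogonal.
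- We handle the nesting by one substitution, which replaces every error by its orthogonal projection. The two-level theorem then needs no expansion of the objective and no check that several terms share a minimizer.
- We obtain the refined theorem from the same two steps. The substitution also applies to longer chains of subspaces, including cases where the H-scores have no common maximizer.

Section 2 fixes the definitions. Section 3 presents the exchange, and Section 4 presents the projection and the theorems. Section 5 compares the argument with earlier ones, and Section 6 discusses extensions. The complete proof of the main theorem consists of Appendices A.1 and A.2.

## 2 Notations and Preliminaries

Let $X$ and $Y$ take values in finite alphabets $\mathcal X$ and $\mathcal Y$, with positive marginal probabilities. General alphabets are treated in Section 6.1. We write $[k]=\{1,\dots,k\}$.

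### 2.1 Feature Geometry

Let $\mathcal F_{\mathcal X}$, $\mathcal F_{\mathcal Y}$ and $\mathcal F_{\mathcal X\times\mathcal Y}$ be the real $L^2$ spaces of $P_X$, $P_Y$ and $P_XP_Y$. The *product function* $u\otimes v$ is $(x,y)\mapsto u(x)v(y)$, so that

$$\langle u\otimes v,\;u'\otimes v'\rangle=\langle u,u'\rangle\,\langle v,v'\rangle. \tag{1}$$

For $k$-dimensional features, set $f\otimes g=\sum_{i=1}^k f_i\otimes g_i$. For a subspace $\mathcal S$ of $\mathcal F_{\mathcal X}$, set

$$\mathcal R_k(\mathcal S)=\{f\otimes g:\ f\in\mathcal S^k,\ g\in\mathcal F_{\mathcal Y}^k\},\qquad \mathcal R_0(\mathcal S)=\{0\}.$$

Fix a subspace $\mathcal G$ of $\mathcal F_{\mathcal X}$, with orthogonal complement $\mathcal G^\perp$. By (1), the spaces $\mathcal G\otimes\mathcal F_{\mathcal Y}$ and $\mathcal G^\perp\otimes\mathcal F_{\mathcal Y}$ are orthogonal complements. Let $\pi$ and $\pi_\perp$ be the orthogonal projections onto them. They act on $f\otimes g$ by projecting the coordinates of $f$, and so they map $\mathcal R_k(\mathcal F_{\mathcal X})$ onto $\mathcal R_k(\mathcal G)$ and $\mathcal R_k(\mathcal G^\perp)$, respectively. Every joint function $e$ satisfies

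$$\|e\|^2=\|\pi e\|^2+\|\pi_\perp e\|^2. \tag{2}$$

In particular, $\pi_\perp$ strictly shortens every function that it changes.

### 2.2 Modal Decomposition

As in Xu and Zheng (2024a, Section 2.2), modes are defined by repeated rank-one approximation.

**Definition 1.** Let $\gamma\in\mathcal F_{\mathcal X\times\mathcal Y}$. We call $(m_1,\dots,m_k)$ a *mode sequence of $\gamma$ in $\mathcal S$* if each $m_i$ is a point of $\mathcal R_1(\mathcal S)$ nearest to $\gamma-m_1-\dots-m_{i-1}$. We then write

$$\zeta_i(\gamma\,|\,\mathcal S,\mathcal F_{\mathcal Y})=m_i,\qquad \zeta_{\le k}(\gamma\,|\,\mathcal S,\mathcal F_{\mathcal Y})=m_1+\dots+m_k.$$

The *rank* of $\gamma$ is the least length of a mode sequence in $\mathcal F_{\mathcal X}$ that sums to $\gamma$.

Mode sequences exist. If $\mathcal S=\{0\}$, all modes vanish. Otherwise, unit vectors $u\in\mathcal S$ and $v\in\mathcal F_{\mathcal Y}$ satisfy $\min_\sigma\|\gamma-\sigma\,u\otimes v\|^2=\|\gamma\|^2-\langle\gamma,u\otimes v\rangle^2$, and this attains its minimum over $u,v$ by compactness.

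**Remark 2.** Nearest points can be tied. Following the source, an equation involving $\zeta_i$ or $\zeta_{\le k}$ means that it holds for some mode sequence. We assume no uniqueness.

### 2.3 Nested H-Scores

The dependence between $X$ and $Y$ is represented by the canonical dependence kernel

$$\gamma=\mathfrak i_{X;Y}=\frac{P_{X,Y}}{P_XP_Y}-1.$$

Our arguments apply to any joint function $\gamma$. The H-score is

$$\mathscr H(f,g)=\tfrac12\left(\|\gamma\|^2-\|\gamma-f\otimes g\|^2\right).$$

We call $\gamma-f\otimes g$ the *error* of this score. Maximizing a sum of H-scores is the same as minimizing the sum of their squared error norms.

Given $\bar k,k\ge1$, the optimization variables are

$$\bar f\in\mathcal G^{\bar k},\qquad \bar g\in\mathcal F_{\mathcal Y}^{\bar k},\qquad f\in\mathcal F_{\mathcal X}^{k},\qquad g\in\mathcal F_{\mathcal Y}^{k}.$$

Let $F=(\bar f,f)$ and $G=(\bar g,g)$ be the concatenated features, and let the subscript $[i]$ select the first $i$ coordinates. The two-level nested H-score and its refinement are

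$$\mathscr H(F,G;\mathcal C_\pi)=\mathscr H(\bar f,\bar g)+\mathscr H(F,G),\qquad 
\mathscr H(F,G;\mathcal C_\pi^\star)=\sum_{i=1}^{\bar k+k}\mathscr H(F_{[i]},G_{[i]}).$$

## 3 Low Rank Approximation by Exchange

We first relate mode sequences to best approximations. Suppose an approximation has the form $b+c$, and we wish to replace $b$ by $m$. If $c$ is orthogonal to both $b$ and $m$, then

$$\|\gamma-b-c\|^2-\|\gamma-m-c\|^2=\|\gamma-b\|^2-\|\gamma-m\|^2, \tag{3}$$

since the two sides differ by $2\langle b-m,c\rangle=0$. The effect of the exchange can thus be judged without $c$.

When $m$ is a product function, a change of basis splits every approximation in this way, with $b$ also a product function. This leads to the following lemma, which we prove in Appendix A.1.

**Lemma 3.** *Let $\gamma$ be a joint function, $\mathcal S$ a subspace of $\mathcal F_{\mathcal X}$, and $k\ge0$.*

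*(a) The points of $\mathcal R_k(\mathcal S)$ nearest to $\gamma$ are exactly the sums of the length-$k$ mode sequences of $\gamma$ in $\mathcal S$.*

*(b) A sequence $b_1,\dots,b_k\in\mathcal R_1(\mathcal S)$ minimizes $\|\gamma-b_1-\dots-b_i\|$ for every $i\in[k]$ if and only if it is a mode sequence of $\gamma$ in $\mathcal S$.*

## 4 Dependence Decomposition by Projecting the Errors

### 4.1 Two-Level Nesting

The feature $f$ is unconstrained, yet the optimal $f\otimes g$ is orthogonal to $\mathcal G\otimes\mathcal F_{\mathcal Y}$. To see why, write $\alpha=\bar f\otimes\bar g$ and $\beta=f\otimes g$, and make the substitution

$$(\alpha,\beta)\ \longmapsto\ (\pi\gamma,\ \pi_\perp\beta). \tag{4}$$

Since $\pi_\perp\alpha=0$, the new errors are the projections of the old ones:

$$\gamma-\pi\gamma=\pi_\perp(\gamma-\alpha),\qquad 
\gamma-\pi\gamma-\pi_\perp\beta=\pi_\perp(\gamma-\alpha-\beta). \tag{5}$$

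The substitution therefore improves every pair that it changes. On the pairs that it fixes, only the problem of Lemma 3(a) remains. This gives the main theorem; the details are in Appendix A.2.

**Theorem 4** (Xu and Zheng, 2024a, Theorem 19). *Suppose $\bar k\ge\operatorname{rank}(\pi\gamma)$. The maximizers of $\mathscr H(F,G;\mathcal C_\pi)$ are exactly the features satisfying*

$$\bar f\otimes\bar g=\pi\gamma,\qquad f\otimes g=\zeta_{\le k}(\gamma\,|\,\mathcal G^\perp,\mathcal F_{\mathcal Y}).$$

### 4.2 Refined Nesting

The refined score has one error for each coordinate. Using part (b) of Lemma 3 then identifies the individual modes, as shown in Appendix A.3.

**Theorem 5** (Xu and Zheng, 2024a, Theorem 20). *Suppose $\bar k\ge\operatorname{rank}(\pi\gamma)$. The maximizers of $\mathscr H(F,G;\mathcal C_\pi^\star)$ are exactly the features satisfying*

$$\bar f_j\otimes\bar g_j=\zeta_j(\gamma\,|\,\mathcal G,\mathcal F_{\mathcal Y})\quad(j\in[\bar k]),\qquad 
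f_i\otimes g_i=\zeta_i(\gamma\,|\,\mathcal G^\perp,\mathcal F_{\mathcal Y})\quad(i\in[k]).$$

**Remark 6.** Applications often state these conclusions with the unconstrained modes of $\pi_\perp\gamma$. The two forms agree. Replacing a product function $b$ by $\pi_\perp b$ projects the error $\pi_\perp\gamma-b$, so every first mode of $\pi_\perp\gamma$ lies in $\mathcal R_1(\mathcal G^\perp)$. On that set, $\|\pi_\perp\gamma-b\|^2=\|\gamma-b\|^2-\|\pi\gamma\|^2$. Hence the first modes of $\pi_\perp\gamma$ are those of $\gamma$ in $\mathcal G^\perp$. Repeating this with $\gamma-b$ handles the later modes. The same holds for $\pi\gamma$ and $\mathcal G$.

## 5 Related Works

**Proofs of the Nesting Theorem.** Theorems 4 and 5 are due to Xu and Zheng (2024a), building on the H-score of Wang et al. (2019) and Xu and Huang (2020). Both Xu and Zheng and Yuan et al. (2026) split $\beta$ into $\pi\beta$ and $\pi_\perp\beta$ in order to bound the objective. We use $\pi_\perp\beta$ to build a better competitor. The table lists what each argument needs to reach Theorem 4.

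| Step | Xu and Zheng (2024a) | Yuan et al. (2026) | This paper |
|---|---|---|---|
| Coupling of the two levels | Lower bound, sequential problem, and two propositions on common solutions | Expansion into three squares, minimized together | Substitution (4) |
| Best approximations, with equality case | Eckart–Young–Mirsky, cited | Eckart–Young–Mirsky, cited | Proved by one induction from (3) |
| Singular value decomposition | Underlies the cited theorem | Underlies the cited theorem | Not used |
| Passage between constrained modes and modes of a projection | Separate proposition | Needed for the form stated here | Not needed |

If the low-rank theory is granted, the saving over Yuan et al. lies in the first row and is modest. The larger saving is in the complete proof, which needs no singular value theory. Their proposition also does not address Theorem 5.

**Greedy Low Rank Approximation.** For $\mathcal S=\mathcal F_{\mathcal X}$, Lemma 3(a) is the classical theorem of Schmidt (1907) and Eckart and Young (1936). The idea of choosing a convenient basis for the competitor comes from the greedy proof for best-fit subspaces (Blum, Hopcroft, and Kannan, 2020, Chapter 3). There, the last basis vector is made orthogonal to the first $k-1$ singular vectors, and matrix approximation is derived afterwards. We instead make all basis vectors but one orthogonal to the first mode, and we exchange a term of the approximation itself. This removes the need for orthogonal modes and gives the converse in the same induction.

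**Improvement by Projection.** Showing that a projection improves every competitor is a familiar device, used for example in the Rao–Blackwell theorem and the representer theorem (Schölkopf, Herbrich, and Smola, 2001). Xu and Zheng (2024b) apply it to feature learning, through conditional expectations given sufficient statistics. Our use of it is identity (5), in which one feasible substitution projects the errors of all levels.

**Ordered Representations.** Nested objectives also order the features in Rippel, Gelbart, and Adams (2014) and Ryu et al. (2024). Lemma 3(b) is a form of their observation that optimal prefixes determine ordered components, stated here without a spectral gap.

## 6 Conclusions and Discussion

Two replacements account for the optimality of the nested H-score. Projecting the errors separates the two dependence components, and exchanging one term identifies the modes. We have not revisited the separate theorems of Xu and Zheng (2024a) on weak dependence and on heterogeneous training data.

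### 6.1 Applications and Extensions

**Other Aggregations.** The sum of H-scores may be replaced by any function that is strictly increasing in each score. In both proofs, the replacement lowers no score and raises at least one. Among the candidates that remain, the stated solutions are exactly those that maximize every score.

**General Alphabets.** The proofs hold for any $\gamma\in L^2(P_XP_Y)$ and closed $\mathcal G$, with tensor products of subspaces taken closed. Only the existence of modes used finite dimension. To recover it for closed $\mathcal S$, take a maximizing sequence for $\langle\gamma,u\otimes v\rangle$ in the unit balls of $\mathcal S$ and $\mathcal F_{\mathcal Y}$. Pass to a subsequence with weak limits $u$ and $v$. Then $\langle\gamma,u_n\otimes v_n\rangle\to\langle\gamma,u\otimes v\rangle$. This follows from (1) when $\gamma$ is a finite sum of product functions, and by density and boundedness in general. Hence $\langle\gamma,u\otimes v\rangle\,u\otimes v$ is a first mode.

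**Longer Chains.** Take subspaces $\mathcal G=\mathcal G^{(1)}\subset\dots\subset\mathcal G^{(l)}$ and dimensions $d_1,\dots,d_l$, with $l\ge2$. Maximizing the associated nested H-score amounts to

$$\text{minimize}\quad\sum_{i=1}^l\|\gamma-\beta_1-\dots-\beta_i\|^2\quad\text{over}\quad\beta_i\in\mathcal R_{d_i}(\mathcal G^{(i)}). \tag{6}$$

The substitution removes the first level of any such problem, as Appendix A.4 shows.

**Proposition 7.** *Suppose $d_1\ge\operatorname{rank}(\pi\gamma)$. Then $(\beta_1,\dots,\beta_l)$ solves (6) if and only if $\beta_1=\pi\gamma$ and $(\beta_2,\dots,\beta_l)$ solves the $(l-1)$-level problem for $\gamma$ with subspaces $\mathcal G^{(i)}\cap\mathcal G^\perp$ and dimensions $d_i$, $2\le i\le l$.*

This holds even when the individual scores cannot be maximized together.

**Example 1.** Take orthonormal zero-mean features $u_1,\dots,u_4$ of $X$ and $v_1,v_2$ of $Y$. For small $\epsilon>0$,

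$$\gamma=\epsilon\,[(u_1+2u_2+u_4)\otimes v_1+u_3\otimes v_2]$$

is a dependence kernel. Use the chain $\operatorname{span}\{u_1\}\subset\operatorname{span}\{u_1,u_2,u_3\}\subset\mathcal F_{\mathcal X}$ with $d_1=d_2=d_3=1$. Maximizing the first two scores forces $\beta_1=\epsilon u_1\otimes v_1$ and $\beta_2=2\epsilon u_2\otimes v_1$. The remainder has rank two, so the third error is nonzero. Yet the third error vanishes with the same $\beta_1$ and with $\beta_2=\epsilon u_3\otimes v_2$, $\beta_3=\epsilon(2u_2+u_4)\otimes v_1$. The three scores thus have no common maximizer, while Proposition 7 still applies.

## Appendix A. Proofs

### A.1 Proof of Lemma 3

(a) We use induction on $k$, for all $\gamma$ at once. The case $k=0$ is trivial. For $k\ge1$, take any $\beta=f\otimes g\in\mathcal R_k(\mathcal S)$ and any mode sequence $(m_1,\dots,m_k)$ of $\gamma$ in $\mathcal S$. Write $m_1=u\otimes v$.

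Orthogonality to $v$ is a single linear condition. So $\operatorname{span}\{g_1,\dots,g_k\}$ has an orthonormal basis $w_1,\dots,w_d$, with $d\le k$, in which $w_2,\dots,w_d\perp v$. Expanding the $g_i$ in this basis gives $\beta=\sum_j a_j\otimes w_j$ with $a_j\in\mathcal S$. Put $b=a_1\otimes w_1$ (or $b=0$ if $d=0$) and $c=\beta-b\in\mathcal R_{k-1}(\mathcal S)$. By (1), $c$ is orthogonal to both $b$ and $m_1$. Therefore

$$\|\gamma-\beta\|\ \ge\ \|\gamma-m_1-c\|\ \ge\ \|\gamma-m_1-m_2-\dots-m_k\|. \tag{7}$$

The first inequality follows from (3) and the definition of $m_1$. The second is the induction hypothesis for $\gamma-m_1$. Thus every mode sequence sums to a nearest point.

Conversely, suppose $\beta$ is a nearest point. Then equality holds in (7), so (3) shows that $b$ is also a first mode of $\gamma$ in $\mathcal S$. Moreover, $c$ is a point of $\mathcal R_{k-1}(\mathcal S)$ nearest to $\gamma-b$, since a closer one would improve $\beta$. By induction, $c$ is the sum of a mode sequence of $\gamma-b$. Placing $b$ in front gives a mode sequence of $\gamma$ with sum $\beta$.

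(b) By (a), a mode sequence minimizes every partial error. Conversely, if the $i$-th partial error is minimal, then it is minimal with respect to $b_i$ alone. Holding for all $i$, this is Definition 1. ∎

### A.2 Proof of Theorem 4

We minimize $\|\gamma-\alpha\|^2+\|\gamma-\alpha-\beta\|^2$ over $\alpha\in\mathcal R_{\bar k}(\mathcal G)$ and $\beta\in\mathcal R_k(\mathcal F_{\mathcal X})$. The rank assumption gives $\pi\gamma\in\mathcal R_{\bar k}(\mathcal F_{\mathcal X})$, and applying $\pi$ gives $\pi\gamma\in\mathcal R_{\bar k}(\mathcal G)$. Hence (4) maps every feasible pair into the feasible set

$$\mathcal N=\{\pi\gamma\}\times\mathcal R_k(\mathcal G^\perp).$$

A pair outside $\mathcal N$ is changed by (4), so at least one of its two errors is changed. By (5) and (2), the objective strictly decreases. The minimizers are therefore exactly the minimizers over $\mathcal N$.

On $\mathcal N$ the first error is fixed, and (2) applied to $\gamma-\beta$ gives

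$$\|\gamma-\pi\gamma-\beta\|^2=\|\gamma-\beta\|^2-\|\pi\gamma\|^2. \tag{8}$$

By Lemma 3(a), this is minimal exactly when $\beta=\zeta_{\le k}(\gamma\,|\,\mathcal G^\perp,\mathcal F_{\mathcal Y})$. ∎

### A.3 Proof of Theorem 5

Write $\alpha_j=\bar f_j\otimes\bar g_j$ and $\beta_i=f_i\otimes g_i$. The function $\pi\gamma$ lies in $\mathcal R_{\bar k}(\mathcal G)$ and is the unique point of $\mathcal G\otimes\mathcal F_{\mathcal Y}$ nearest to $\gamma$. By Lemma 3(a), every length-$\bar k$ mode sequence of $\gamma$ in $\mathcal G$ therefore sums to $\pi\gamma$.

Let $\mathcal N$ consist of the tuples in which $(\alpha_j)$ is such a sequence and every $\beta_i$ lies in $\mathcal R_1(\mathcal G^\perp)$. Given a tuple outside $\mathcal N$, replace $(\alpha_j)$ by such a sequence and each $\beta_i$ by $\pi_\perp\beta_i$. None of the first $\bar k$ error norms increases, by Lemma 3(b). The last $k$ errors are replaced by their projections, by (5).

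At least one norm strictly decreases. If $(\alpha_j)$ was not a mode sequence, this follows from Lemma 3(b). Otherwise, take the first $i$ with $\pi_\perp\beta_i\ne\beta_i$. The error with index $\bar k+i$ then changes, and so it is shortened.

It thus suffices to minimize over $\mathcal N$. There the first $\bar k$ error norms are constant. By (8), the remaining squared norms are $\|\gamma-\beta_1-\dots-\beta_i\|^2-\|\pi\gamma\|^2$ for $i\in[k]$. By Lemma 3(b), the mode sequences in $\mathcal G^\perp$, and only they, minimize all of these. They are therefore exactly the minimizers of the sum. ∎

### A.4 Proof of Proposition 7

Since $\mathcal G\subset\mathcal G^{(i)}$, projection onto $\mathcal G^\perp$ maps $\mathcal G^{(i)}$ onto $\mathcal G^{(i)}\cap\mathcal G^\perp$. So the substitution

$$(\beta_1,\beta_2,\dots,\beta_l)\longmapsto(\pi\gamma,\pi_\perp\beta_2,\dots,\pi_\perp\beta_l)$$

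preserves feasibility. As in (5), it replaces every error by its projection. The errors determine the tuple, so the objective strictly decreases unless $\beta_1=\pi\gamma$ and $\beta_i\in\mathcal R_{d_i}(\mathcal G^{(i)}\cap\mathcal G^\perp)$ for all $i\ge2$. The substituted tuple always has this form. On tuples of this form, (8) shows that the objective differs from that of the $(l-1)$-level problem by a constant. ∎

## References

A. Blum, J. Hopcroft, and R. Kannan. *Foundations of Data Science*. Cambridge University Press, 2020.

C. Eckart and G. Young. The approximation of one matrix by another of lower rank. *Psychometrika*, 1:211–218, 1936.

O. Rippel, M. A. Gelbart, and R. P. Adams. Learning ordered representations with nested dropout. *ICML*, 2014. arXiv:1402.0915.

J. J. Ryu, X. Xu, H. S. M. Erol, Y. Bu, L. Zheng, and G. W. Wornell. Operator SVD with neural networks via nested low-rank approximation. *ICML*, 2024. arXiv:2402.03655.

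E. Schmidt. Zur Theorie der linearen und nichtlinearen Integralgleichungen. I. *Mathematische Annalen*, 63:433–476, 1907.

B. Schölkopf, R. Herbrich, and A. J. Smola. A generalized representer theorem. *COLT*, 2001.

L. Wang, J. Wu, S.-L. Huang, L. Zheng, X. Xu, L. Zhang, and J. Huang. An efficient approach to informative feature extraction from multimodal data. *AAAI*, 33:5281–5288, 2019.

X. Xu and S.-L. Huang. Maximal correlation regression. *IEEE Access*, 8:26591–26601, 2020.

X. Xu and L. Zheng. Neural feature learning in function space. *Journal of Machine Learning Research*, 25(142):1–76, 2024a. arXiv:2309.10140.

X. Xu and L. Zheng. Dependence induced representations. *Allerton Conference*, 2024b. arXiv:2411.15328.

X. Yuan, D. Tang, and S.-L. Huang. Universal distributed feature extraction complementary to side information via H-score. arXiv:2610.16707, 2026.
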